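\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\bo{\mathring{\beta}}
\def\hbeta{\hat{\beta}}
\def\hM{\hat{M}_{PDMR}}
\def\GIC{\mathrm{GIC}}

\title{Simplifying the proof of screening consistency of PDMR for high-dimensional categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Selecting a regression model with categorical predictors means deciding which levels of each factor to merge. The PDMR algorithm of Nowakowski, Pokarowski, Rejchel and So{\l}tys does this by clustering Group Lasso estimates and then minimizing an information criterion. Their main theorem bounds the probability that too many levels are merged. Its proof passes through Stirling numbers, Touchard polynomials and a sharp inequality for Poisson moments. We give a short, self-contained proof in which a geometric series replaces all three. The proof also gives more: the lower bound on the tuning parameter is dropped, and the error bound no longer depends on the size of the true model.
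\end{abstract}

\section{Introduction}
\label{sec:intro}

A numerical predictor is either kept in a regression model or deleted from it. A categorical predictor (a factor) offers more choices, because any partition of its levels defines a model. The number of partitions grows faster than exponentially in the number of levels. So it is natural to expect that an error bound for {\it partition selection} requires careful enumeration.

The Group Lasso \citep{YuanLin} selects whole factors and does not merge their levels. Merging can be obtained from a fusion penalty, as in CAS-ANOVA \citep{BondellReich} and SCOPE \citep{Stokell}, or from mixed integer programming \citep{Behdin}. It can also be obtained by clustering an initial fit, as in DMR \citep{DMR} and GLAMER \citep{GLAMER}. The PDMR algorithm of Nowakowski, Pokarowski, Rejchel and So{\l}tys \citep{PDMR} is of the last kind. It builds a nested family of models from the Group Lasso estimator and picks one of them by an information criterion, as the algorithm in \citep{SS} does for numerical predictors.

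The main result on PDMR is \citep[Theorem 1]{PDMR}. It gives an exponential bound on the probability of selecting a proper submodel of the true model, valid also when the number of parameters $p$ exceeds the sample size. The only proof known to us is the original one, which we cite from the arXiv version. It evaluates a sum over partitions and estimates the result by Ahle's inequality for Poisson moments \citep{Ahle}. The present paper contributes the following.

1. We prove that theorem without enumerating partitions. Its assumptions make each submodel so unlikely that it is enough to know that $d$ merges can be chosen in at most $p^{2d}$ ways. The only probabilistic tools are the subgaussian tail bound and the union bound.

2. The same proof gives a stronger statement. For a true model $T$, the factor $2p+|T|^2$ in the error bound becomes $2p+1$. The lower bound on the tuning parameter is removed, and the upper bound is relaxed.

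Several ingredients are taken from earlier work and are proved again here in full. The $\ell_\infty$ bound for the Group Lasso is from \citep{GLAMER,PDMR} and follows the cone argument of Ye and Zhang \citep{YeZhang}. The clustering step is from \citep{DMR,GLAMER,PDMR}. Comparing $T$ with each submodel through one linear function of the noise is also done in \citep{PDMR}. Models are encoded by pairwise constraints in \citep{DMR}, and summing over short descriptions of models is a standard device \citep{BarronCover,ZhangLiuYang}. Our observation is that such a crude count suffices here, with no loss in any constant.

Section \ref{sec:model} describes the model and the algorithm. Section \ref{sec:properties} states the results and compares the two proofs. The proofs themselves are in the supplementary materials at the end.

\section{Linear models and the algorithm}
\label{sec:model}

We work in the setting of \citep{PDMR}. The response vector is
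$$
y=X\bo+\varepsilon ,
$$
where $X$ is a nonrandom $n\times p$ matrix with nonzero columns. There are $r$ factors, and the $k$-th one has levels $0,1,\ldots,p_k$. Level $j$ of factor $k$ has a column $x_{j,k}$ and a coefficient $\beta_{j,k}$. The exceptions are the reference levels $j=0$ of factors $k\geq2$, which have no column and for which we put $\beta_{0,k}=0$. Thus $p=1+\sum_k p_k$. We never use that the columns are binary. A numerical predictor is therefore covered as a factor $k\geq 2$ with $p_k=1$, and merging its two levels deletes it.

The errors $\varepsilon_i$ are independent and satisfy $\mathbb{E}\exp(s\varepsilon_i)\leq\exp(\sigma^2s^2/2)$ for some $\sigma>0$ and all $s\in\mathbb{R}$. By independence, $u^T\varepsilon$ satisfies the same inequality for every nonrandom unit vector $u$. Markov's inequality with $s=b/\sigma^2$ then gives
\begin{equation}
\label{tail}
P(u^T\varepsilon>b)\leq\exp\left(-\frac{b^2}{2\sigma^2}\right),\qquad b>0 .
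\end{equation}

\subsection{Notations}

We write $\|\cdot\|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. Let $W$ be the diagonal matrix with entries $\|x_{j,k}\|$. The parts of $\beta\in\mathbb{R}^p$ and of $W$ that belong to factor $k$ are $\beta_k$ and $W_k$.

A model is a sequence $M=(P_1,\ldots,P_r)$, where $P_k$ partitions the levels of factor $k$ into blocks. Let $L_M$ be the space of all $\beta$ such that, for every $k$, the map $j\mapsto\beta_{j,k}$ is constant on each block of $P_k$. The size of $M$ is
$$
|M|=\dim L_M=1+\sum_{k=1}^r(\#P_k-1),
$$
so merging two blocks lowers it by one. We write $M\subseteq M'$ if $L_M\subseteq L_{M'}$, that is, if $M$ arises from $M'$ by merging blocks. The orthogonal projection onto $XL_M$ is $H_M$.

The true model $T$, denoted by $M_{\bo}$ in \citep{PDMR}, puts levels $i,j$ of factor $k$ in one block exactly when $\bo_{i,k}=\bo_{j,k}$. If $|T|=1$, then every model contains $T$ and there is nothing to prove. So we assume that $|T|\geq2$ and define
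$$
\Delta=\min\left\{|\bo_{i,k}-\bo_{j,k}|:\ 1\leq k\leq r,\ \ 0\leq i,j\leq p_k,\ \ \bo_{i,k}\neq\bo_{j,k}\right\}.
$$

\subsection{The algorithm}

Let $\ell(\beta)=\|X\beta\|^2/2-y^TX\beta$ and fix $\lambda>0$. PDMR consists of the following steps, in which ties may be broken in any way.

\medskip\noindent
{\bf (1) Screening.} Compute a Group Lasso estimator
$$
\hbeta\in\arg\min_\beta\ \Big\{\ell(\beta)+\lambda\sum_{k=1}^r\|W_k\beta_k\|\Big\}.
$$
{\bf (2a) Nested family of models.} A factor with $\hbeta_k=0$ is discarded, which means that its levels form one block. Every other factor starts from singletons and is clustered by complete linkage: the two blocks $A,B$ with the smallest {\it height} $\max_{i\in A,\,j\in B}|\hbeta_{i,k}-\hbeta_{j,k}|$ are merged, and this is repeated until one block remains. Within a factor the successive heights do not decrease. The merge sequences of all factors are interleaved in order of height and carried out one merge at a time. The models visited, including the initial one, form the nested family $\mathcal{M}$.

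\medskip\noindent
{\bf (2b) Generalized Information Criterion.} Select a model $\hM\in\mathcal{M}$ that minimizes
\begin{equation}
\label{gic}
\GIC(M)=\min_{\beta\in L_M}\ell(\beta)+\frac{\lambda^2}{2}|M|=\frac{\lambda^2|M|-\|H_My\|^2}{2}\,.
\end{equation}
{\bf (2c) Estimation.} Fit $\hM$ by least squares. This step plays no role below.

\section{Statistical properties of PDMR}
\label{sec:properties}

Let $S=\{k:\bo_k\neq0\}$. For $a\in(0,1)$, the cone and the cone invertibility factor used in \citep{PDMR} are
$$
\mathcal{C}_a=\Big\{v\in\mathbb{R}^p:\ \sum_{k\notin S}\|W_kv_k\|\leq\sum_{k\in S}\|W_kv_k\|+a|Wv|_1\Big\}
$$
and
$$
\zeta_a=\inf_{0\neq v\in\mathcal{C}_a}\frac{|W^{-1}X^TXv|_\infty}{|v|_\infty}\,.
$$

\subsection{Estimation error of Group Lasso}

We need one fact about the screening step. It is the deterministic part of \citep[Lemma 1]{PDMR}.

\begin{lemma}
\label{lem}
If $|W^{-1}X^T\varepsilon|_\infty\leq a\lambda$, then $\zeta_a|\hbeta-\bo|_\infty\leq(1+a)\lambda$.
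\end{lemma}

\subsection{Partition selection of PDMR}

For $M\subsetneq T$ put $d_M=|T|-|M|$. The scaled Kullback--Leibler distance between $T$ and its submodels is
$$
\delta=\min_{M\subsetneq T}\frac{\|(I-H_M)X\bo\|^2}{d_M}\,.
$$

\begin{theorem}
\label{main}
Let $a\in(0,1)$ and $q=\exp\left(-a^2\lambda^2/(2\sigma^2)\right)$. If
\begin{equation}
\label{cond}
\lambda^2<\min\left(\frac{\Delta^2\zeta_a^2}{16(1+a)^2},\ \frac{\delta}{(1+2a)^2}\right),
\end{equation}
then
\begin{equation}
\label{bound}
P(T\not\subseteq\hM)\leq(2p+1)\,q .
\end{equation}
\end{theorem}

Theorem 1 of \citep{PDMR} assumes that
$$
2a^{-2}\sigma^2\log\frac{|T|^2}{2\log2}\leq\lambda^2<\frac{\min(\Delta^2\zeta_a^2,\,4\delta)}{16(1+a)^2}
$$
and concludes that $P(\hM\subsetneq T)\leq(2p+|T|^2)\,q$. It follows at once from Theorem \ref{main}. Indeed, its assumption implies \eqref{cond} because $1+2a<2(1+a)$, and $\hM\subsetneq T$ implies $T\not\subseteq\hM$. (The passage to the latter event is already implicit in \citep{PDMR}.)

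By \eqref{bound}, the choice $\lambda^2=2a^{-2}\sigma^2\log((2p+1)/\alpha)$ with $\alpha\in(0,1)$ gives an error probability of at most $\alpha$ whenever \eqref{cond} holds, whatever the size of $T$. There is no need to double $\lambda^2$ when $|T|^2>p$, as is suggested in \citep{PDMR}.

Both proofs show that $T\in\mathcal{M}$ and that $T$ has a smaller GIC than its proper submodels. They differ in the second part. The original proof expands the two losses and solves a quadratic inequality in $\lambda^2/\delta$. This bounds the probability that a given submodel $M$ beats $T$ by $q^{d_M}$. To add up these bounds, it
\begin{itemize}
\item[(i)] reduces to a single factor, whose submodels are counted by Stirling numbers,
\item[(ii)] rewrites the sum in terms of a Touchard polynomial,
\item[(iii)] identifies this polynomial with a Poisson moment,
\item[(iv)] estimates the moment by the theorem of \citep{Ahle},
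\item[(v)] linearizes the resulting exponential, using the lower bound on $\lambda$.
\end{itemize}

Our proof has none of these steps. Bessel's inequality shows that $M$ can beat $T$ only if the noise exceeds $2a\lambda\sqrt{d_M}$ in one fixed direction. This has probability at most $q^{4d_M}$. The theorem says something only when $q<1/(2p)$, and then the fourth power outweighs the $p^2$ choices for each merge. So all submodels together contribute at most $\sum_{d\geq1}(p^2q^4)^d\leq q$.

\section{Conclusions}

Screening consistency of PDMR follows from the optimality condition of the Group Lasso, Bessel's inequality and a geometric series. In the bound \eqref{bound}, the term $2pq$ comes from the Group Lasso. The information criterion adds at most $q$, however large the true model is. Like the theorem of \citep{PDMR}, our result says nothing about the probability of selecting a proper supermodel of $T$.

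\appendix

\section*{Supplementary materials}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}

Since $\hbeta$ minimizes a convex function, $X^T(y-X\hbeta)=\lambda Wz$, where each $z_k$ is a subgradient of the Euclidean norm at $W_k\hbeta_k$. This means that $\|z_k\|\leq1$ and $z_k^TW_k\hbeta_k=\|W_k\hbeta_k\|$. With $v=\hbeta-\bo$ we get
\begin{equation}
\label{kkt}
W^{-1}X^TXv=W^{-1}X^T\varepsilon-\lambda z .
\end{equation}
Take the inner product with $Wv$. As $v_k=\hbeta_k$ for $k\notin S$, this gives
$$
0\leq\|Xv\|^2\leq a\lambda|Wv|_1+\lambda\sum_{k\in S}\|W_kv_k\|-\lambda\sum_{k\notin S}\|W_kv_k\| .
$$
So $v\in\mathcal{C}_a$, and by \eqref{kkt} we have $\zeta_a|v|_\infty\leq|W^{-1}X^TXv|_\infty\leq a\lambda+\lambda$. \qed

\subsection{Proof of Theorem \ref{main}}

We may assume that $2pq<1$, since otherwise \eqref{bound} is trivial. For $M\subsetneq T$ let $u_M$ be the unit vector in the direction of $(I-H_M)X\bo$. This direction is nonrandom, and it is nonzero because $\delta>0$. Consider the events
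$$
\mathcal{A}=\left\{|W^{-1}X^T\varepsilon|_\infty\leq a\lambda\right\},\qquad
\mathcal{B}=\left\{u_M^T\varepsilon\geq-2a\lambda\sqrt{d_M}\ \text{ for all } M\subsetneq T\right\}.
$$

{\it Step 1: $P(\mathcal{A}^c)+P(\mathcal{B}^c)\leq(2p+1)q$.}
Applying \eqref{tail} to the $2p$ unit vectors $\pm x_{j,k}/\|x_{j,k}\|$ gives $P(\mathcal{A}^c)\leq2pq$. A submodel with $d_M=d$ arises from $T$ by $d$ merges. Each merge is specified by naming two levels of one factor, and there are $\sum_k\binom{p_k+1}{2}\leq p^2$ such pairs. So there are at most $p^{2d}$ such submodels. By \eqref{tail}, each of them violates its inequality in $\mathcal{B}$ with probability at most $q^{4d}$. Since $2pq<1$,
$$
P(\mathcal{B}^c)\leq\sum_{d\geq1}(p^2q^4)^d\leq\sum_{d\geq1}(q/2)^d\leq q .
$$

{\it Step 2: on $\mathcal{A}$ we have $T\in\mathcal{M}$.}
Lemma \ref{lem} and \eqref{cond} give $|\hbeta-\bo|_\infty<\Delta/4$. Hence $|\hbeta_{i,k}-\hbeta_{j,k}|<\Delta/2$ if and only if $i$ and $j$ lie in the same true block. In particular, a discarded factor has only one true block. In any other factor, a merge has height below $\Delta/2$ if and only if both merged blocks lie within one true block. Complete linkage makes such merges as long as one is available, that is, until it reaches the true partition. So the model obtained after all merges of height below $\Delta/2$ is $T$.

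\medskip
{\it Step 3: on $\mathcal{B}$ we have $\GIC(T)<\GIC(M)$ for all $M\subsetneq T$.}
By \eqref{cond},
$$
u_M^Ty=\|(I-H_M)X\bo\|+u_M^T\varepsilon\geq\big(\sqrt{\delta}-2a\lambda\big)\sqrt{d_M}>\lambda\sqrt{d_M}.
$$
The unit vector $u_M$ lies in $XL_T$ and is orthogonal to its subspace $XL_M$. So Bessel's inequality gives
$$
\|H_Ty\|^2-\|H_My\|^2\geq(u_M^Ty)^2>\lambda^2\,(|T|-|M|),
$$
which is the claim by \eqref{gic}.

\medskip
On $\mathcal{A}\cap\mathcal{B}$, the nested family $\mathcal{M}$ contains $T$, and $\hM$ is not a proper submodel of $T$. Therefore $T\subseteq\hM$ on this event, and Step 1 gives \eqref{bound}. \qed

\end{document}
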